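\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,times,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rmrk}[theorem]{Remark}

\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tor}{t}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\ol}{\overline}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[The exact condition on the common factor]{Subdirect factors of a projective module: \\ the exact condition on the common factor}
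\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize, over an arbitrary ring $R$, the f.g.~left modules $T$ with the following property: whenever a subdirect product $M\times_T N$ is f.g.~projective, the torsionless factors of $M$ and $N$ are projective.
Over a two-sided \textsc{Noether}ian domain they are exactly the iterated extensions of f.g.~projective modules, f.g.~modules of grade at least $2$, and modules $\Ext^1(R/\m,R)$ with $\m$ a nonzero projective maximal right ideal.
\textsc{Barakat} had shown that grade at least $2$ suffices over such domains.
For torsion modules his condition turns out to be necessary over polynomial rings in $n\geq2$ variables over a field, but not over the \textsc{Weyl} algebras $A_n(\C)$, where we obtain large families of grade $1$.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the exact range of validity of a theorem of \textsc{Barakat}.
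His theorem is the noncommutative form of a result in behavioral control due to \textsc{Napp Avelli}, \textsc{van der Put}, and \textsc{Rocha} \cite[Theorem~18]{NR10}, which concerns (\textsc{Laurent}) polynomial rings over a field.
We write $\tor(M)$ for the torsion submodule of $M$, and we say that $T$ has \textbf{grade} at least $c$ if $\Ext^i(T,R)$ vanishes for $i<c$.

\begin{theorem}[{\cite[Theorem~7.1]{Bar}}] \label{thm:barakat}
Let $R$ be a two-sided \textsc{Noether}ian domain and let $M\twoheadrightarrow T\twoheadleftarrow N$ be epimorphisms whose fiber product $M\times_TN$ is f.g.~projective.
If $T$ has grade at least $2$ then $M/\tor(M)$ and $N/\tor(N)$ are projective.
\end{theorem}

The number $2$ cannot simply be lowered: over $R=k[x,y]$ the module $R^2$ is a subdirect product of the ideal $(x,y)$ and $R$ over $R/(x)$.
On the other hand, no condition on $T$ is needed if $R$ is hereditary.
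So we ask for which $T$ the conclusion holds.
The question makes sense over any ring if $M/\tor(M)$ is replaced by the torsionless factor $\ol M$, the image of $M$ in its double dual.
The two factors agree in the setting of Theorem~\ref{thm:barakat}.

\begin{defn}
A f.g.~module $T$ is \textbf{rectifying} if $\ol M$ and $\ol N$ are projective for all epimorphisms $M\twoheadrightarrow T\twoheadleftarrow N$ such that $M\times_TN$ is f.g.~projective.
\end{defn}

Our main result lists all rectifying modules over the rings of Theorem~\ref{thm:barakat}.

\begin{theorem} \label{thm:main}
Let $R$ be a two-sided \textsc{Noether}ian domain.
A f.g.~left module $T$ is rectifying if and only if $T/\tor(T)$ is projective and there is a chain of submodules
\[
T_0\leq T_1\leq\dots\leq T_\ell=\tor(T),\qquad \ell\geq0,
\]
in which $T_0$ has grade at least $2$ and $T_i/T_{i-1}\cong\Ext^1(R/\m_i,R)$ for $1\leq i\leq\ell$, where each $\m_i$ is a nonzero maximal right ideal that is projective as a right module.
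\end{theorem}

Theorem~\ref{thm:barakat} is the case $T=T_0$ of the ``if''-part.
It is the closest earlier result known to us.
Passing from it to Theorem~\ref{thm:main} has quite different consequences for constant and for varying coefficients.
Over a (\textsc{Laurent}) polynomial ring in $n\geq2$ variables over a field, \emph{no} module of codimension $1$ is rectifying (Corollary~\ref{coro:commutative}).
Over the \textsc{Weyl} algebra $A_n(\C)$, Theorem~\ref{thm:barakat} requires that the characteristic variety of the torsion module $T$ have no component of codimension $1$.
We can allow any such components that are minimal in the sense of \textsc{Bernstein} and \textsc{Lunts} (Theorem~\ref{thm:weyl}).
For $n\geq2$ this covers the module of a very general operator of \textsc{Bernstein} degree at least $4$.

Section~\ref{sec:systems} explains what the question means for linear systems, and Section~\ref{sec:duals} collects what we need about duals.
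In Section~\ref{sec:rings} we prove a necessary and sufficient criterion which holds over every ring.
Theorem~\ref{thm:main} is deduced from it in Section~\ref{sec:noetherian}, and the \textsc{Weyl} algebras are the subject of Section~\ref{sec:weyl}.
Appendix~\ref{sec:liouville} settles one family completely: over $\C(x,y)[\partial_x,\partial_y]$, the module of the equation $w_x+aw_y=0$ with $a\in\C(x,y)$ is rectifying if and only if the equation has no nonconstant \textsc{Liouvill}ian solution.

\medskip
\textbf{Convention:} Rings are associative with $1$, and domains may be noncommutative.
Modules are left modules unless we say otherwise, so their duals are right modules.
All general statements remain true if the two sides are interchanged.
We abbreviate ``finitely generated'' to ``f.g.''.

\section{Regular interconnections and subdirect products} \label{sec:systems}

The fiber product, or subdirect product, of two epimorphisms $M\twoheadrightarrow T\twoheadleftarrow N$ is the kernel of their difference.
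It therefore sits in an exact sequence
\begin{equation} \label{eq:fiber}
0\to M\times_TN\to M\oplus N\to T\to0.
\end{equation}
If $A$ and $B$ are submodules of a module $P$ then
\begin{equation} \label{eq:AB}
P/(A\cap B)\cong P/A\times_{P/(A+B)}P/B.
\end{equation}

In system theory one takes $P=R^q$ and applies $\Hom(-,\F)$ for an injective cogenerator $\F$, the signal space \cite{Ob90}.
Then $M=R^q/A$ describes a plant, $N=R^q/B$ a controller, and $T=R^q/(A+B)$ the controlled behavior.
The condition $A\cap B=0$ says that the interconnection is regular \cite{RW01}.
Over a two-sided \textsc{Noether}ian domain $M/\tor(M)$ describes the controllable part of the plant.

Thus, if $T$ is rectifying, a plant can be regularly controlled to a behavior with module $T$ only if its controllable part has a projective module.
We will see that every other $T$ is reached from some plant without this property.
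Our terminology comes from the polynomial case, where behaviors with a free module are called rectifiable.

\section{Torsionless factors and duals} \label{sec:duals}

Put $X^*:=\Hom(X,R)$ and let $\epsilon_X:X\to X^{**}$ be the evaluation map.
The \textbf{torsionless factor} of $X$ is $\ol X:=X/\ker\epsilon_X$, and $X$ is \textbf{torsionless} if $\ker\epsilon_X=0$.
Projective modules are torsionless.
If $X$ is f.g.~projective then so is $X^*$, and $\epsilon_X$ is bijective.

\begin{rmrk} \label{rmrk:bar}
The kernel of $\epsilon_X$ is the intersection of the kernels of all functionals on $X$.
This gives the first three of the following facts.
\begin{enumerate}
\item $(\ol X)^*=X^*$ and $\ol{X\oplus Y}=\ol X\oplus\ol Y$.
\item If $Y\leq X$ and $Y^*=0$ then $\ol{X/Y}\cong\ol X$.
\item If $\ol X$ is projective then $\ker\epsilon_X$ is a direct summand of $X$, and hence $(\ker\epsilon_X)^*=0$.
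\item If $X$ is f.g.~over a two-sided \textsc{Noether}ian domain then $\ker\epsilon_X=\tor(X)$ \cite[Theorem~5]{CQR05}. In particular, such an $X$ is torsion if and only if $X^*=0$.
\end{enumerate}
\end{rmrk}

The next two lemmas belong to the duality theory of \textsc{Auslander} and \textsc{Bridger} \cite{AB69}.
In the finitely presented case the module $L$ below is a first syzygy of the \textsc{Auslander} dual of $X$; see also \cite{MS04}.
We give proofs because we impose no chain conditions.

\begin{lemm} \label{lemm:key}
Let $K\xrightarrow{u}P\xrightarrow{\pi}X\to0$ be exact with $P$ f.g.~projective, and let $L:=\im(u^*:P^*\to K^*)$.
Then $\ol X$ is projective if and only if $L$ is projective.
\end{lemm}
\begin{proof}
The sequence $0\to X^*\xrightarrow{\pi^*}P^*\to L\to0$ is exact.
If $\ol X$ is projective then $P\twoheadrightarrow\ol X$ splits.
Its dual is $\pi^*$, so the sequence splits and $L$ is projective.

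Conversely, if $L$ is projective then $\pi^*$ is a split monomorphism.
Hence $X^{**}$ is projective and $\pi^{**}$ is onto.
From $\epsilon_X\pi=\pi^{**}\epsilon_P$ we see that $\epsilon_X$ is onto, so $\ol X\cong X^{**}$.
\end{proof}

\begin{lemm} \label{lemm:hull}
If $Y$ is torsionless and $Y^*$ is f.g.~projective then $Y^{**}/Y$ has grade at least $2$.
\end{lemm}
\begin{proof}
Since $\epsilon_Y^*\epsilon_{Y^*}$ is the identity and $\epsilon_{Y^*}$ is bijective, $\epsilon_Y^*$ is bijective.
The claim follows from the exact sequence
\[
0\to(Y^{**}/Y)^*\to Y^{***}\xrightarrow{\epsilon_Y^*}Y^*\to\Ext^1(Y^{**}/Y,R)\to\Ext^1(Y^{**},R)=0.\qedhere
\]
\end{proof}

\section{A generalization of Theorem~\ref{thm:barakat} to arbitrary rings} \label{sec:rings}

Let $T$ be a f.g.~module over any ring.
Choose an exact sequence
\[
0\to K\xrightarrow{\iota}F\to T\to0
\]
with $F$ f.g.~projective.
Its dual is the exact sequence
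\begin{equation} \label{eq:dual}
0\to T^*\to F^*\xrightarrow{\iota^*}K^*\to\Ext^1(T,R)\to0.
\end{equation}
By an \textbf{intermediate module} we mean a f.g.~submodule of $K^*$ which contains $\im\iota^*$.

\begin{theorem} \label{thm:criterion}
The following conditions are equivalent:
\begin{enumerate}
\item $T$ is rectifying.
\item For each exact sequence $0\to G\to X\to T\to0$ with $G$ f.g.~projective, $\ol X$ is projective.
\item All intermediate modules are projective.
\end{enumerate}
If they fail then there are $q$ and $A,B\leq R^q$ with $A\cap B=0$ and $R^q/(A+B)\cong T$ such that $R^q/B$ is free and $\ol{R^q/A}$ is not projective.
\end{theorem}
\begin{proof}
For a module $G$ and a homomorphism $\phi:K\to G$ put
\[
A_\phi:=\{(k,\phi(k))\mid k\in K\}\leq F\oplus G,\qquad X_\phi:=(F\oplus G)/A_\phi.
\]
We have $A_\phi\cap G=0$ and $A_\phi+G=K\oplus G$.
Hence there is an exact sequence $0\to G\to X_\phi\to T\to0$, and \eqref{eq:AB} gives
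\begin{equation} \label{eq:graph}
F\oplus G\cong X_\phi\times_TF.
\end{equation}
The middle term of any exact sequence $0\to G\to X\to T\to0$ has this form.
Indeed, lift $F\twoheadrightarrow T$ to $\sigma:F\to X$.
Then $(f,g)\mapsto\sigma(f)+g$ maps $F\oplus G$ onto $X$, with kernel $A_\phi$ for $\phi=-\sigma|_K$.
So \eqref{eq:graph} shows that (1) implies (2).
The converse follows by applying (2) to \eqref{eq:fiber}, because $\ol{M\oplus N}=\ol M\oplus\ol N$.

Let $G$ be f.g.~projective.
By Lemma~\ref{lemm:key}, applied to $u=(\iota,\phi)$, the module $\ol{X_\phi}$ is projective if and only if the intermediate module
\[
L_\phi:=\im\iota^*+\im\phi^*
\]
is projective.
Every intermediate module $L$ occurs in this way: if $\phi_1,\dots,\phi_r\in K^*$ generate $L$ then $L=L_\phi$ for $\phi=(\phi_1,\dots,\phi_r):K\to R^r$.
This proves the equivalence of (2) and (3).

For the last assertion choose $F$ free and $\phi:K\to R^r$ with $L_\phi$ not projective.
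Then take $R^q=F\oplus R^r$, $A=A_\phi$, and $B=R^r$.
\end{proof}

\begin{coro} \label{coro:first}
\mbox{}
\begin{enumerate}
\item Over any ring, f.g.~projective modules and f.g.~modules of grade at least $2$ are rectifying.
\item If $R$ is a domain and $0\neq d\in R$ then $R/Rd$ is rectifying if and only if all f.g.~right ideals containing $d$ are projective.
\end{enumerate}
\end{coro}
\begin{proof}
(1) For projective $T$ take $K=0$.
If $T$ has grade at least $2$ then $\iota^*$ is bijective by \eqref{eq:dual}, so the only intermediate module is $K^*\cong F^*$.

(2) For $F=R$ and $K=Rd$, evaluation at $d$ identifies $K^*$ with $R$ and $\im\iota^*$ with $dR$.
\end{proof}

The assumption that the fiber product is f.g.~projective can also be relaxed.

\begin{prop} \label{prop:relax}
Let $0\to Y\to X\to T\to0$ be exact, with $T$ rectifying and $\ol Y$ projective.
If $\ol Y$ is f.g., or if $T$ is finitely presented, then $\ol X$ is projective.
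\end{prop}
\begin{proof}
By Remark~\ref{rmrk:bar}.(2),(3), factoring $\ker\epsilon_Y$ out of $Y$ and $X$ does not change $\ol X$.
So we may assume that $Y$ is projective.
If $Y$ is f.g.~then Theorem~\ref{thm:criterion} applies.

Let $T$ be finitely presented, so that $K$ is f.g.
After adding the same projective summand to $Y$ and $X$ we may assume that $Y$ is free.
Write $X\cong X_\phi$ with $\phi:K\to Y$, and decompose $Y=G\oplus G'$ into free modules such that $G$ has finite rank and contains $\phi(K)$.
Then $X\cong X_\psi\oplus G'$, where $\psi:K\to G$ is induced by $\phi$.
Hence $\ol X\cong\ol{X_\psi}\oplus G'$ is projective.
\end{proof}

Applied to \eqref{eq:fiber} and \eqref{eq:AB}, this covers interconnections which are not regular: in place of $A\cap B=0$ it is enough that $R^q/(A\cap B)$ has a projective torsionless factor.

\begin{coro} \label{coro:closure}
The class of rectifying modules is closed under extensions and direct summands.
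\end{coro}
\begin{proof}
We use condition (2) of Theorem~\ref{thm:criterion}; $G$ denotes a f.g.~projective module.
Let $T'\leq T$ and $T/T'$ be rectifying and let $0\to G\to X\to T\to0$ be exact.
The preimage $Y\leq X$ of $T'$ is f.g., and $\ol Y$ is projective since $Y/G\cong T'$.
As $X/Y\cong T/T'$, Proposition~\ref{prop:relax} shows that $\ol X$ is projective.

Now let $T'\oplus T''$ be rectifying and let $0\to G\to X'\to T'\to0$ be exact.
Then $(X'\oplus T'')/G\cong T'\oplus T''$, so $\ol{X'}\oplus\ol{T''}$ is projective, and so is $\ol{X'}$.
\end{proof}

\section{When is the grade condition necessary?} \label{sec:noetherian}

Throughout this section $R$ is a two-sided \textsc{Noether}ian domain.
We first exhibit the modules which Theorem~\ref{thm:barakat} misses.

\begin{lemm} \label{lemm:Tm}
Let $\m\neq0$ be a projective maximal right ideal.
Then $T_\m:=\Ext^1(R/\m,R)$ is a rectifying torsion module with $\Ext^1(T_\m,R)\cong R/\m\neq0$.
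\end{lemm}
\begin{proof}
Since $(R/\m)^*=0$, dualizing $0\to\m\to R\to R/\m\to0$ gives an exact sequence $0\to R^*\to\m^*\to T_\m\to0$ with $\m^*$ f.g.~projective.
Use it as the sequence $0\to K\to F\to T\to0$ of Section~\ref{sec:rings}.
The evaluation maps identify $\iota^*$ with the inclusion $\m\hookrightarrow R$.
So $T_\m^*=0$ and $\Ext^1(T_\m,R)\cong R/\m$.
The only intermediate modules are $\m$ and $R$, and both are projective.
\end{proof}

To show that nothing else occurs we turn descending chains of projective right modules into ascending chains of left modules.
This device is familiar from the restricted minimum condition for hereditary \textsc{Noether}ian rings, due to \textsc{Webber} and \textsc{Chatters} (see \cite{Cha71}).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The condition is sufficient by Corollary~\ref{coro:first}.(1), Lemma~\ref{lemm:Tm}, and Corollary~\ref{coro:closure}.

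Let $T$ be rectifying.
Theorem~\ref{thm:criterion}.(2) with $G=0$ shows that $T/\tor(T)$ is projective.
So $\tor(T)$ is a direct summand of $T$, and by Corollary~\ref{coro:closure} we may assume $T=\tor(T)$.
Then $\iota^*$ is injective and we regard $F^*$ as a submodule of $K^*$.
As $R$ is \textsc{Noether}ian on both sides, $K^*$ is a \textsc{Noether}ian module.
By Theorem~\ref{thm:criterion} every module between $F^*$ and $K^*$ is therefore f.g.~projective.

\emph{Step 1: $K^*/F^*$ is torsion.}
Let $Q$ be the division ring of fractions of $R$ and let $\phi\in K^*$.
Since $Q\otimes_RK$ is a subspace of $Q\otimes_RF$, the map $\phi$ extends to an $R$-linear map $\psi:F\to Q$.
The images of finitely many generators of $F$ have a common right denominator $s\neq0$.
Then $\psi(F)s\subseteq R$, and so $\phi s\in F^*$.

\emph{Step 2: $K^*/F^*$ has finite length.}
Let $L\leq L'$ be intermediate modules.
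By Step~1 we have $(L'/L)^*=0$, and $L'$ is projective.
This yields an exact sequence
\begin{equation} \label{eq:LL}
0\to L'^*\to L^*\to\Ext^1(L'/L,R)\to0.
\end{equation}
In particular, restriction to $F^*$ identifies the duals of the intermediate modules with submodules of $F^{**}=F$, reversing inclusions.
If $L'^*=L^*$ in \eqref{eq:LL} then dualizing again gives $L=L'$, as both are f.g.~projective.
So a strictly descending chain of intermediate modules produces a strictly ascending chain in the \textsc{Noether}ian module $F$ and must be finite.
Hence $K^*/F^*$ is \textsc{Artin}ian as well as \textsc{Noether}ian.

\emph{Step 3: the chain.}
Choose $K^*=L_0>L_1>\dots>L_\ell=F^*$ with simple factors $L_{i-1}/L_i\cong R/\m_i$.
The maximal right ideal $\m_i$ is nonzero by Step~1.
It is projective because $\m_i\oplus L_{i-1}\cong L_i\oplus R$ by \textsc{Schanuel}'s lemma.
The composite $K\to K^{**}\to F^{**}=F$ is $\iota$, so we obtain submodules
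\[
K\leq K^{**}=L_0^*\leq L_1^*\leq\dots\leq L_\ell^*=F.
\]
Put $T_i:=L_i^*/K$.
Then $T_\ell=T$, and $T_i/T_{i-1}\cong\Ext^1(R/\m_i,R)$ by \eqref{eq:LL}.
Finally, $T_0=K^{**}/K$ has grade at least $2$ by Lemma~\ref{lemm:hull}.
\end{proof}

Theorem~\ref{thm:main} and Lemma~\ref{lemm:Tm} answer the question in the heading at once.

\begin{coro} \label{coro:converse}
All rectifying torsion left $R$-modules have grade at least $2$ if and only if $R$ has no nonzero projective maximal right ideal. \qed
\end{coro}

\begin{coro} \label{coro:commutative}
Let $R$ be a commutative domain of dimension at least $2$ which is finitely generated as an algebra over a field.
A f.g.~torsion module is rectifying if and only if it has grade at least $2$.
\end{coro}
\begin{proof}
A nonzero projective maximal ideal is locally principal and hence of height $1$.
But all maximal ideals of $R$ have height $\dim R\geq2$.
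\end{proof}

Over (\textsc{Laurent}) polynomial rings over a field, grade equals codimension.
So in $n\geq2$ variables every single f.g.~module $T$ of codimension $1$ comes from a regular interconnection for which the conclusion of \cite[Theorem~18]{NR10} fails.

In global dimension $2$ the condition of Theorem~\ref{thm:main} takes a simpler form.

\begin{coro} \label{coro:dim2}
Let $R$ have global dimension at most $2$.
A f.g.~torsion module $T$ is rectifying if and only if $\Ext^1(T,R)$ has no nonzero subfactor of grade at least $2$.
\end{coro}
\begin{proof}
The subfactors in question are the modules $L'/L$ with $L\leq L'$ intermediate.
If $T$ is rectifying and $L'/L$ has grade at least $2$ then $L'^*=L^*$, so $L=L'$ as in Step~2.

For the converse note that duals of f.g.~modules are second syzygies and hence projective.
Let $L$ be intermediate.
By Lemma~\ref{lemm:hull} the module $L^{**}/L$ has grade at least $2$; in particular it is torsion.
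As $K^*$ is f.g.~projective, the inclusion $L\hookrightarrow K^*$ extends to $L^{**}$.
The kernel of the extension is torsion-free and embeds in $L^{**}/L$, so it is zero.
Thus $L^{**}/L$ is a subfactor of $\Ext^1(T,R)$ and vanishes by assumption.
Hence $L=L^{**}$ is projective.
\end{proof}

\section{A generalization of Theorem~\ref{thm:barakat} over the \textsc{Weyl} algebras} \label{sec:weyl}

Let $R=A_n(\C)$, a two-sided \textsc{Noether}ian domain of finite global dimension.
For $n\geq2$ \textsc{Stafford} found principal maximal right ideals in $R$ \cite[Theorem~1.1]{Sta85}.
By Lemma~\ref{lemm:Tm} there are therefore rectifying modules of grade $1$.
We now show that many such modules can be recognized from their characteristic variety.

Give $R$ the \textsc{Bernstein} filtration, in which all $x_i$ and $\partial_i$ have degree $1$.
Then $S:=\gr R$ is the ring of polynomial functions on the symplectic space $\C^{2n}$.
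The characteristic variety $\Ch X$ of a f.g.~left or right module $X$ is the support of $\gr X$ for a good filtration.
It is homogeneous, it is empty only for $X=0$, it contains the characteristic varieties of all subfactors of $X$, and it differs from $\C^{2n}$ if $X$ is torsion.
A closed subvariety is \textbf{involutive} if its radical ideal is closed under the \textsc{Poisson} bracket.
We use two known facts.
\begin{enumerate}
\item[(a)] Every irreducible component of $\Ch X$ is involutive \cite{Gab81}.
\item[(b)] For a suitable good filtration, $\gr\Ext^i_R(X,R)$ is a subfactor of $\Ext^i_S(\gr X,S)$ \cite[Appendix~D]{HTT08}. Consequently $\Ch\Ext^i_R(X,R)$ lies in $\Ch X$ and has codimension at least $i$ in $\C^{2n}$.
\end{enumerate}
An irreducible homogeneous hypersurface is called \textbf{minimal} if it has no nonempty proper closed subvariety which is homogeneous and involutive.
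The idea of playing minimality against (a) is due to \textsc{Bernstein} and \textsc{Lunts} \cite{BL88}, who used it to construct simple modules.

\begin{theorem} \label{thm:weyl}
Let $T$ be a f.g.~torsion $A_n(\C)$-module such that every irreducible component of $\Ch T$ of codimension $1$ is minimal.
Then $T$ is rectifying.
\end{theorem}
\begin{proof}
Let $W$ be the union of these components.
At a point outside $W$ the support of $\gr T$ is empty or has codimension at least $2$.
As $S$ is \textsc{Cohen-Macaulay}, $\Ext^1_S(\gr T,S)$ vanishes there.
So (b) gives $\Ch\Ext^1(T,R)\subseteq W$.

Let $L$ be an intermediate module, let $i\geq1$, and put $Z:=\Ch\Ext^i(L,R)$.
Since $F^*$ is projective, $\Ext^i(L,R)$ is a factor of $\Ext^i(L/F^*,R)$.
Since $L/F^*\leq\Ext^1(T,R)$, it follows from (b) that
\[
Z\subseteq\Ch(L/F^*)\subseteq W.
\]
On the other hand $K$ is f.g., so $K^*$, and with it $L$, embeds in a free right module $H$ of finite rank.
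Then $\Ext^i(L,R)\cong\Ext^{i+1}(H/L,R)$, and (b) shows that $Z$ has codimension at least $2$.

By (a), an irreducible component of $Z$ would thus be a proper homogeneous involutive subvariety of a minimal hypersurface.
Hence $Z$ is empty, and $\Ext^i(L,R)=0$ for all $i\geq1$.
But a nonzero f.g.~module $L$ of finite projective dimension $p$ has $\Ext^p(L,R)\neq0$.
So $L$ is projective and Theorem~\ref{thm:criterion} applies.
\end{proof}

Let $n\geq2$ and $m\geq4$.
A very general form of degree $m$ on $\C^{2n}$, that is, one outside a certain countable union of proper closed subsets, defines a minimal hypersurface.
This was proved for $n=2$ in \cite[Theorem~A$'$]{BL88} and for all $n\geq2$ by \textsc{Lunts} \cite{Lun89}; see \cite[\S5.2]{Bel25} for a survey.

\begin{coro}
Let $n\geq2$ and let $d\in R=A_n(\C)$ be an operator whose \textsc{Bernstein} symbol is a product of one or more very general forms of degree at least $4$, with repetitions allowed.
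Then $T=R/Rd$ has grade exactly $1$.
Nevertheless, whenever a subdirect product $M\times_TN$ is f.g.~projective, each of $M/\tor(M)$ and $N/\tor(N)$ is projective, and is free unless it has rank $1$.
\end{coro}
\begin{proof}
We have $T^*=0$ and $\Ext^1(T,R)\cong R/dR\neq0$, and $\Ch T$ is the zero set of the symbol.
So Theorem~\ref{thm:weyl} applies.
A f.g.~projective $R$-module is free or isomorphic to a left ideal \cite[Theorem~3.6]{Sta78}.
\end{proof}

\begin{rmrk}
The proof of Theorem~\ref{thm:criterion} turns generators of a nonprojective intermediate module into an explicit plant and controller.
It does not provide a procedure for deciding whether a given module is rectifying.
By the appendix, such a procedure for rational coefficients would in particular decide the existence of \textsc{Liouvill}ian first integrals in the plane.
\end{rmrk}

\appendix

\section{First integrals of planar vector fields} \label{sec:liouville}

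Let $k=\C(x,y)$ and let $R=k[\partial_x,\partial_y]$ be the rational \textsc{Weyl} algebra, a two-sided \textsc{Noether}ian domain.
Fix $a\in k$ and put $v:=\partial_x+a\partial_y$.
The solutions of the system $R/Rv$ are the first integrals of $y'=a(x,y)$.
A function is \textsc{Liouvill}ian if it is built from rational functions by algebraic operations, integrals, and exponentials.
Subscripts $x$ and $y$ on functions denote partial derivatives.

\begin{theorem} \label{thm:liouville}
The following conditions are equivalent:
\begin{enumerate}
\item $R/Rv$ is rectifying.
\item $vR$ is a maximal right ideal.
\item There is no $u\in k$ with
\begin{equation} \label{eq:u}
v(u)+a_yu+a_{yy}=0.
\end{equation}
\item $v$ has no nonconstant \textsc{Liouvill}ian first integral.
\end{enumerate}
\end{theorem}

Testing maximality by taking commutators with the generator is a method of \textsc{Stafford} \cite{Sta85}, developed further by \textsc{Coutinho} \cite{Cou99}.
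The equivalence of (3) and (4) is a restatement of a theorem of \textsc{Singer}.

\begin{proof}
Write $\partial:=\partial_y$ and $D:=k[\partial]$, a principal ideal domain.
As $v$ is monic of degree $1$ in $\partial_x$, we have $R=vR\oplus D=Rv\oplus D$.
Moreover $[v,c]=v(c)$ for $c\in k$, and $[v,\partial]=-\partial a_y+a_{yy}$, where $\partial a_y$ is a product in $D$.
Hence $[v,D]\subseteq D$, and induction on $j$ gives
\begin{equation} \label{eq:comm}
[v,\partial^j]=-j\,\partial^ja_y+\tbinom{j+1}{2}\partial^{j-1}a_{yy}+(\text{terms of order at most }j-2).
\end{equation}

(3)$\implies$(2).
Let $I$ be a right ideal with $vR\subsetneq I\subsetneq R$.
Then $I=vR\oplus(I\cap D)$ and $I\cap D=pD$ for some $p=\partial^m+\partial^{m-1}c+\cdots$ with $m\geq1$ and $c\in k$.
The commutator $[v,p]$ lies in $I\cap D=pD$.
By \eqref{eq:comm},
\[
[v,p]=-m\,\partial^ma_y+\partial^{m-1}\Bigl(\tbinom{m+1}{2}a_{yy}-(m-1)a_yc+v(c)\Bigr)+\cdots.
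\]
The terms of order $m$ force $[v,p]=-m\,pa_y$.
The terms of order $m-1$ then show that $u=c/\binom{m+1}{2}$ solves \eqref{eq:u}.

(2)$\implies$(1).
The right ideals $vR$ and $R$ are free, so Corollary~\ref{coro:first}.(2) applies.

(1)$\implies$(3).
Suppose that $u$ solves \eqref{eq:u} and put $p:=\partial+u$.
Then $[v,p]=-pa_y$, that is, $vp=p(v-a_y)$.
For $g\in D$ we get $pgv=vpg+p(a_yg-[v,g])$.
Hence $I:=vR\oplus pD$ is a right ideal.
It is generated by $v$ and $p$, and it is proper since $pD\neq D$.

Let $\lambda\in I^*$.
After subtracting a left multiplication we may assume $\lambda(v)\in D$, because $R=Rv\oplus D$.
Then $\lambda(p)(v-a_y)=\lambda(v)p\in D$.
Comparing degrees in $\partial_x$ gives $\lambda(p)=0$, and then $\lambda(v)=0$.
So the restriction $R^*\to I^*$ is onto, and it is injective as $R$ is a domain.
If $I$ were projective, dualizing again would give $I=R$.
Thus $I$ is not projective, and $R/Rv$ is not rectifying by Corollary~\ref{coro:first}.(2).

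(3)$\iff$(4).
By \cite[Theorem~1 and its Corollary]{Sin92}, $v$ has a nonconstant \textsc{Liouvill}ian first integral if and only if $dy-a\,dx$ has an integrating factor $\exp\int(U\,dx+V\,dy)$ with $U,V\in k$ and $U_y=V_x$.
(The theorem is stated there for polynomial vector fields; clearing denominators affects neither condition.)
Such an exponential is an integrating factor exactly when $U=-aV-a_y$.
With this value of $U$, the equation $U_y=V_x$ is \eqref{eq:u} for $u=V$.
\end{proof}

\begin{exmp}
For $a=y^2$ the function $u=-2/y$ solves \eqref{eq:u}, so $R/Rv$ is not rectifying.
For $a=x+y^2$ the module $R/Rv$, again of grade $1$, is rectifying.
The non-integrability of this \textsc{Riccati} equation is classical, and we check (3) directly.

Suppose that $v(u)+2yu+2=0$ with $u\in k$.
Let $f\in\C(x)[y]$ be an irreducible factor of the denominator of $u$.
Then $f$ divides $v(f)$, for otherwise $v(u)$ would have a pole of higher order along $f$ than the other terms.
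So a root $\eta$ of $f$ is an algebraic solution of $\eta'=x+\eta^2$.
Locally $\eta=-w'/w$ with $w''+xw=0$, and $w$ is entire.
Hence $\eta$ is algebraic and meromorphic on $\C$, and therefore rational.
This is impossible, since for rational $\eta$ the degree of $x+\eta^2$ exceeds that of $\eta'$.

Thus $u$ is a nonzero element of $\C(x)[y]$, say with leading term $u_ey^e$.
But then $y^{e+1}$ has the coefficient $(e+2)u_e\neq0$ in $v(u)+2yu+2$, a contradiction.
\end{exmp}

\end{document}
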